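\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\SRPT}{T^{\mathrm{SRPT}}}

\title{Bundle and Demote:\\ The Heavy-Traffic Tradeoff Between Advice Bits and Response Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For light enough job sizes, one-bit predictions for a vanishing fraction of jobs are known to recover the heavy-traffic order of SRPT. We ask how many bits are needed when a bit may answer \emph{any} yes/no question, including a question about many jobs at once. We assume that answers are error-free and take no server time. For the M/M/1 queue, we determine the optimal mean response time at every advice rate, up to a factor $1+o(1)$ as the load $\rho$ tends to one. To come within a fixed factor $1+\delta$ of SRPT,
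\[
 \bigl(c/\delta+o(1)\bigr)\,(1-\rho)\log_2\tfrac1{1-\rho}
\]
bits per job are necessary and sufficient. Here $c=\pi/8$ if the adviser knows only the jobs that have arrived, and $c=1/4$ if it also knows the future. The lower bounds hold for all adaptive schedulers, and a new policy, \emph{Bundle and Demote}, attains them. For Weibull sizes with shape at least one, we determine up to constant factors the advice rate needed to match the order of SRPT. The answer changes form at the Gaussian tail.
\end{abstract}

\section{Introduction}
A single server minimizes mean response time by following Shortest Remaining Processing Time (SRPT) \cite{schrage}. In the M/M/1 queue with unit mean size and load $\rho$, every work-conserving policy that ignores sizes has mean response time $1/(1-\rho)$. As $\rho\uparrow1$, SRPT is better by a factor of order $\log(1/(1-\rho))$ \cite{bansal,lwz}. It pays for this gain with one real number per job.

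Liu, Lykouris, Shen, and Wierman \cite{spd} recently showed that much less is enough. Their Sparse Predict and Demote (SPD) policy asks, for a few jobs, whether the remaining size exceeds a barrier, and gives low priority to those for which it does. For exponential sizes and any fixed $\theta\in(0,1)$, SPD uses $(1-\rho)^{1-\theta+o(1)}$ one-bit answers per job and stays within a constant factor of SRPT. The factor depends on $\theta$.

Almost all of these answers are ``no'', so each carries far less than a bit. A predictor that has seen a batch of jobs could instead be asked which of them are large. Once such questions are allowed, the fraction of queried jobs no longer measures information, and lower bounds for particular queue disciplines do not apply. This leads to two questions.
\begin{center}
\emph{If a scheduler may ask arbitrary yes/no questions, how many must it ask to approach SRPT?\\ Does it help if the answers may depend on the future?}
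\end{center}

\subsection{Our results}
Write $\eps=1-\rho$ and $\ell=\log(1/\eps)$, and let the mean job size be one. We measure the advice rate $R$ in nats per job and denote mean response time by $T$. An \emph{online} adviser knows the sizes of the jobs that have arrived. An \emph{offline} adviser knows the entire input. Advice is error-free and uses no server time.

Our first result holds at every load (Section~\ref{sec:all}). For exponential sizes and either adviser, any scheduler with $T\le1/\eps$ satisfies
\[
 R\ \ge\ \bigl(\sqrt{1+\rho T}-\sqrt T\bigr)^2
\]
(Theorem~\ref{thm:all}).

Our main result is the complete heavy-traffic tradeoff for exponential sizes (Sections~\ref{sec:lower} and~\ref{sec:bd}). For any load-dependent budget $R$, the least mean response time is asymptotic to
\[
 \frac1{\eps\ell}+\frac1\eps\,\Psi\Bigl(\frac R\eps\Bigr)
\]
(Theorem~\ref{thm:main}). The first term is the response time of SRPT. The function in the second term depends on the adviser:
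\begin{equation}\label{eq:Psi}
 \Psi_\off(r)=\frac1{(\sqrt r+\sqrt{1+r})^2},\qquad
 \Psi_\on(r)=\sup_{a>0}\Bigl\{\int_0^1(xe^{1-x})^a\,dx-\frac ra\Bigr\}.
\end{equation}
Thus $o(\eps)$ bits per job give no first-order gain. When $R\gg\eps$, the second term is asymptotic to $1/(4R)$ offline and to $\pi/(8R)$ online. Matching the order of SRPT therefore takes $\Theta(\eps\ell)$ questions per job, polynomially fewer than SPD asks. For a fixed target ratio to SRPT, knowledge of the future saves a factor of $\pi/2$ in the limit.

Finally, we extend the offline lower bound to increasing hazard rates (Section~\ref{sec:ihr}). For Weibull sizes with shape $\nu\ge1$, the least rate that matches the order of SRPT has order $\eps\ell^{1/\nu}$ if $\nu<2$, order $\eps\ell^{1/2}(\log\ell)^2$ if $\nu=2$, and order $\eps\ell^{1-1/\nu}$ if $\nu>2$ (Theorem~\ref{thm:weibull}). These orders are the same for both advisers.

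\subsection{Our techniques}
The scheduler cannot change the workload, so it keeps the queue short by storing the workload in large jobs. Finding these jobs costs information. The information is spent whenever the workload falls and the stored jobs must be served.

For the lower bounds, consider a gambler who bets that jobs which have been present for a long time will be slow to finish when served. Without advice the bet is fair, so with advice the expected logarithm of the gambler's wealth grows no faster than the advice arrives. The gambler gains on each unit of old work that is served and loses on each old job that completes. Fluctuations of the workload force much work to become old, while a small response time allows few jobs to do so. This gives the offline bound.

For an online adviser we change the meaning of ``old''. We time a job by how far the workload has fallen from its peak during the job's stay. By optional stopping, this clock has the same mean as the ordinary one at a job's completion. The guaranteed gain on the work is larger, and the constant improves from $1/4$ to $\pi/8$.

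The matching policy applies the demotion rule of SPD to \emph{bundles} of consecutive jobs, which it finds by pooled questions. Work that will be stored for a long time goes into bundles of a few very large jobs, which are expensive to find. Work that will soon be needed goes into bundles of many slightly large jobs, which are cheap.

\subsection{Related work}
Our question connects three literatures.

\textit{Scheduling with limited size information.} The closest work is \cite{spd}, from which we take the idea of demoting a thin stream of large jobs. Mitzenmacher \cite{mitz} analyzes queues with one bit per job, Chen and Dong \cite{chendong} show that two priority classes can achieve SRPT-like scaling, and Shahout and Mitzenmacher \cite{skip} study when to pay for a prediction. Advice in these papers concerns one job at a time. The labels of the Predict and Demote policy in \cite{spd} have entropy $\Theta(\eps\ell)$, so compressing them already gives an offline upper bound of that order. To our knowledge, the lower bounds for arbitrary advice, the sharp constants, and the smaller rates for $\nu>1$ are new.

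\textit{Advice complexity.} Counting oracle bits goes back to \cite{dkp}. We use the tape model of \cite{tape}; see \cite{survey} for a survey. Replacing the advice by random bits, as we do in Lemma~\ref{lem:info}, is a standard device there, and Mikkelsen \cite{mikkelsen} develops related information-theoretic lower bounds. That literature mostly studies worst-case competitive ratios, whereas our input is stochastic and our advice rate vanishes.

\textit{Information in queues.} Gallager \cite{gallager} bounds protocol information in terms of delay, and Anantharam and Verd\'u \cite{av} compute the timing capacity of a queue. Spencer, Sudan, and Xu \cite{ssx} quantify the value of future information in admission control. These works do not concern size information. Our construction also borrows pooling from group testing \cite{dorfman} and two-barrier regulation from Brownian control \cite{ht}.

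\section{Model and Preliminaries}
Jobs arrive at an initially empty unit-speed server at the points $A_i$ of a Poisson process of rate $\rho<1$. Their sizes $S_i$ are i.i.d.\ copies of $S$, which has mean one, unbounded support, and a continuous nondecreasing hazard rate $h$. In particular, $S$ has an exponential moment. Service is preemptive and work-conserving.

Let $X(t)=\sum_{A_i\le t}S_i-t$. The workload $W(t)=X(t)-\inf_{s\le t}X(s)$ does not depend on the schedule, and its mean increases to $\overline W=\rho\E[S^2]/(2\eps)$. We write $\osc_{[s,t]}X$ for the supremum minus the infimum of $X$ on $[s,t]$; note that $\osc_{[s,t]}W\le\osc_{[s,t]}X$. Logarithms are natural. Asymptotic notation refers to $\rho\uparrow1$, except that $o_t(1)$ vanishes as $t\to\infty$ at a fixed load.

\subsection{Schedulers with Advice}
A \emph{scheme} consists of a scheduler and an adviser. Both know the load and the size distribution, and they may share a random seed independent of the input. The scheduler observes arrivals and completions. At times of its choosing, it reads the next bit of a tape written by the adviser.

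An offline adviser may write any measurable function of the seed and the input. For an online adviser, the bits read by time $t$ must be $\mathcal F_t$-measurable, where $\mathcal F_t$ is generated by the seed and the pairs $(A_i,S_i)$ with $A_i\le t$. Reading a bit is thus the same as asking a yes/no question.

Let $N(t)$ be the number of jobs present and $B(t)$ the number of bits read by time $t$. We define mean response time through Little's law, and the advice rate in nats per job:
\[
 T=\limsup_{t\to\infty}\frac1{\rho t}\int_0^t\E[N(s)]\,ds,\qquad
 R=\limsup_{t\to\infty}\frac{(\log2)\,\E[B(t)]}{\rho t}.
\]
For $\bullet\in\{\on,\off\}$, let $T_\bullet(\rho,R)$ be the infimum of $T$ over schemes of that type with rate at most $R$. We write $\SRPT$ for the mean response time of SRPT.

\subsection{Workload Tools}\label{sec:tools}
Each type of adviser has a \emph{holding curve} $\omega_\bullet$. The offline curve is $\omega_\off(y)=\E[W(y)]$. Spitzer's identity \cite{asmussen} gives
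\begin{equation}\label{eq:spitzer}
 \omega_\off'(y)=\E[X(y)^+]/y,
\end{equation}
which is nonincreasing because $X(y)/y$ is a reverse martingale. The online curve, used only for exponential sizes, is defined by
\[
 \phi(d)=\int_0^d\frac{1-\rho e^{-\eps u}}{\eps}\,du,\qquad
 \omega_\on(\phi(d))=d-\eps\phi(d)=\frac{\rho(1-e^{-\eps d})}{\eps}.
\]
Both curves are concave and increase from $0$ to $\overline W$. Hence $\omega_\bullet(y)=\int(x\wedge y)\,\Pi_\bullet(dx)$ for the measure $\Pi_\bullet=-d\omega_\bullet'$ on $(0,\infty)$. Our bounds are expressed through
\[
 L_\bullet(\alpha)=\int_0^\infty\alpha^2e^{-\alpha y}\omega_\bullet(y)\,dy=\int(1-e^{-\alpha y})\,\Pi_\bullet(dy).
\]
Its heavy-traffic forms involve
\[
 g_\off(a)=\frac{\sqrt{1+4a}-1}2,\qquad g_\on(a)=a\int_0^1(xe^{1-x})^a\,dx,\qquad c_\off=\frac14,\qquad c_\on=\frac\pi8.
\]
The next two lemmas are proved in Appendix~\ref{app:tools}.

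\begin{lemma}[Transforms]\label{lem:transform}
Let sizes be exponential.
\begin{enumerate}
\item If $\alpha=\xi-\rho\xi/(1+\xi)$ with $\xi>0$, then $L_\off(\alpha)=\rho\xi/(1+\xi)$.
\item If $\alpha=\eps^2a$ with $a>0$ fixed, then $L_\bullet(\alpha)\sim\eps g_\bullet(a)$ and $L_\bullet'(\alpha)\sim g_\bullet'(a)/\eps$.
\item If $\eps^2\ll\alpha\le\eps^2\ell^5$, then $L_\bullet(\alpha)\sim2\sqrt{c_\bullet\alpha}$ and $L_\bullet'(\alpha)\sim\sqrt{c_\bullet/\alpha}$.
\item The function $\Psi_\bullet$ in \eqref{eq:Psi} satisfies $\Psi_\bullet(r)=\sup_{a>0}(g_\bullet(a)-r)/a$. It is positive and continuous on $[0,\infty)$, with $\Psi_\bullet(0)=1$ and $\Psi_\bullet(r)\sim c_\bullet/r$ as $r\to\infty$. For each $r>0$, some $a$ satisfies $r=g_\bullet(a)-ag_\bullet'(a)$ and $\Psi_\bullet(r)=g_\bullet'(a)$.
\end{enumerate}
\end{lemma}

For a fixed $\eta\in(0,1/2]$, define the \emph{block length} $\beta=\eps^{-2+\eta}$ and the \emph{margin} $\gamma=\ell\sqrt\beta$. A time $t$ is \emph{typical} if the following hold in the window $[t-2\eps^{-3},t+2\eps^{-3}]\cap[0,\infty)$.
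\begin{itemize}
\item[(a)] All arriving jobs have size at most $\ell^2$, and $W\le\beta$.
\item[(b)] On each subinterval of length at most $2\beta$, the number of arrivals and the arriving work both differ from the length by at most $\gamma/10$.
\item[(c)] Each subinterval of length $\eps^{-3}$ contains an instant with $W=0$.
\end{itemize}

\begin{lemma}[Typical times]\label{lem:typical}
Uniformly in $t$, the probability that $t$ is atypical is $e^{-\Omega(\ell^2)}$. Moreover, $\E[N(t)^2]\le\eps^{-O(1)}$ under every schedule.
\end{lemma}

By Cauchy--Schwarz, a variable with second moment $\eps^{-O(1)}$ has expectation $o(\eps^k)$ on the atypical event, for every $k$. We call such contributions \emph{negligible}.

\section{The Limits of Advice at Every Load}\label{sec:all}
Let $x_i(s)$ be the service attained by job $i$ at time $s$, and let $C_i$ be its completion time. The first lemma bounds the gambler's gain. It allows the gambler some side information $\Xi$, at the price of its entropy $\Ent(\Xi)$.

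\begin{lemma}[Information inequality]\label{lem:info}
Fix a scheme, a horizon $t$, and $\mu_0>0$. Let $\Xi$ be a discrete function of the input, and let $\mu_i(s)\in[\mu_0,1]$ be a deterministic measurable function of $(\Xi,A_i,s,x_i(s))$. Then
\[
 \E\sum_{A_i\le t}\Bigl[\int_0^t(1-\mu_i)\,h(x_i)\,dx_i+\one\{C_i\le t\}\log\mu_i(C_i)\Bigr]
 \le(\log2)\,\E[B(t)]+\Ent(\Xi).
\]
\end{lemma}
\begin{proof}
Let $M^\xi(t)$ be the exponential of the sum, with $\Xi$ replaced by a fixed value $\xi$. Run the scheduler on a tape of independent fair bits, and denote expectation for this run by $\E_0$.\footnote{If this run could read infinitely many bits by time $t$, switch to first-come, first-served after $n$ bits, restrict the argument to $\{B(t)<n\}$, and let $n\to\infty$.} The scheduler now has no size information, so in its own filtration the completion of job $i$ has compensator $\int h(x_i)\,dx_i$. By the exponential formula for point processes \cite[Ch.~VI]{bremaud}, $M^\xi$ is a nonnegative local martingale started at one. Hence $\E_0[M^\xi(t)]\le1$.

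Given the input and the seed, the fair tape agrees with the adviser's first $B(t)$ bits with probability $2^{-B(t)}$. In that case the two runs coincide on $[0,t]$. Therefore $\E[2^{-B(t)}M^\xi(t)]\le1$. Average over $\xi$ with weights $q(\xi)=\Prob(\Xi=\xi)$ and keep only the term $\xi=\Xi$. This gives $\E[q(\Xi)2^{-B(t)}M^\Xi(t)]\le1$, and Jensen's inequality finishes the proof.
\end{proof}

We apply the lemma through two averages, one over jobs and one over units of work. Let $\tau_{i,x}$ be the time at which job $i$ attains service $x$. For processes $f_i(s)$, put
\[
 \cJ_t[f]=\frac1t\E\sum_{A_i\le t}f_i(C_i\wedge t),\qquad
 \cW_t[f]=\frac1t\E\sum_{A_i\le t}\int_0^{S_i}f_i(\tau_{i,x}\wedge t)\,dx.
\]
For exponential sizes $h\equiv1$. The work unserved at time $t$ has mean at most $\overline W$, so Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:info}
 \cW_t[1-\mu]\le\rho R+\cJ_t[-\log\mu]+\Ent(\Xi)/t+o_t(1).
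\end{equation}

The \emph{wall clock} of job $i$ is $\kappa_i^\off(s)=s-A_i$. We call a job \emph{younger than $y$} if its wall clock is below $y$. Then $\cJ_t[\kappa^\off\wedge y]$ is the mean time-average number of jobs younger than $y$, and $\cW_t[\kappa^\off\wedge y]$ is their mean time-average remaining work. In particular, $\limsup_t\cJ_t[\kappa^\off]=\rho T$.

\begin{lemma}[Wall clock]\label{lem:wall}
Under every schedule, $\liminf_t\cW_t[\kappa^\off\wedge y]\ge\omega_\off(y)$ for all $y>0$.
\end{lemma}
\begin{proof}
Jobs arriving in $(u,s]$ receive at most $s-u$ service by time $s$. So for $s\ge y$, the jobs younger than $y$ hold at least $\sup_{s-y\le u\le s}(X(s)-X(u))$ work. This has the law of $W(y)$.
\end{proof}

To pass from clocks to bets, we use that for $\kappa\ge0$ and $\alpha,K>0$,
\begin{equation}\label{eq:mix}
 1-e^{-(\alpha\kappa\wedge K)}\ge(1-e^{-K})(1-e^{-\alpha\kappa})
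 =(1-e^{-K})\int_0^\infty\alpha^2e^{-\alpha y}(\kappa\wedge y)\,dy.
\end{equation}

\begin{theorem}[Advice needed at every load]\label{thm:all}
For exponential sizes and any $\rho\in(0,1)$, every offline scheme with $T\le1/\eps$ satisfies $R\ge(\sqrt{1+\rho T}-\sqrt T)^2$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:info} with $\mu=\exp(-(\alpha\kappa^\off\wedge K))$ and no side information. By \eqref{eq:mix}, Lemma~\ref{lem:wall}, and Fatou's lemma,
\begin{equation}\label{eq:offline}
 (1-e^{-K})L_\off(\alpha)\le\rho R+\limsup_t\cJ_t[\alpha\kappa^\off\wedge K]\le\rho R+\alpha\rho T.
\end{equation}
Let $K\to\infty$ and use Lemma~\ref{lem:transform}(1) with $u=1/(1+\xi)$. For every $u\in(0,1)$,
\[
 R\ge(1+\rho T)+T-u(1+\rho T)-T/u.
\]
Now let $u\to\sqrt{T/(1+\rho T)}$, which is at most one because $T\le1/\eps$.
\end{proof}

\section{Lower Bounds in Heavy Traffic}\label{sec:lower}
Sizes are exponential in this section. Theorem~\ref{thm:all} does not distinguish the two advisers, and it does not see the response time of SRPT. We treat these two issues in turn.

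\subsection{What Does an Online Adviser Lose?}
Take $\eta=1/2$ in Section~\ref{sec:tools} and put $v=(\ell\gamma)^2=\ell^4\eps^{-3/2}$. The \emph{drawdown clock} of job $i$ is
\[
 \kappa_i^\on(s)=\begin{cases}s-A_i,&s\le A_i+v,\\ v+\phi(D_i(s)),&s>A_i+v,\end{cases}
 \qquad D_i(s)=\sup_{A_i+v\le u\le s}X(u)-X(s).
\]
The initial stretch of length $v$ will let us compute this clock from a coarse description of $X$.

The drawdown $D_i$ rises at unit rate and jumps to $(D_i-S)^+$ at an arrival of size $S$. Direct substitution shows that its generator sends $\phi$ to one:
\begin{equation}\label{eq:gen}
 \phi'(u)-\rho\int_0^u\phi'(u-x)e^{-x}\,dx=1.
\end{equation}
Hence $\kappa_i^\on-\kappa_i^\off$ is an $(\mathcal F_s)$-martingale from time $A_i$ on. Under an online scheme the schedule is adapted, so $C_i$ and $\tau_{i,x}$ are stopping times.

\begin{lemma}[Drawdown clock]\label{lem:draw}
Under every online scheme, $\liminf_t\cW_t[\kappa^\on\wedge(v+y)]\ge\omega_\on(y)$ for all $y>0$.
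\end{lemma}

The proof uses the \emph{finite dam} $Y^\Delta$. This process starts at zero, drains at unit rate while positive, and jumps to $(Y^\Delta+S)\wedge\Delta$ at an arrival. Clearly $Y^\Delta\le W$. The dam is ergodic, and its stationary law is that of the stationary workload conditioned to lie in $[0,\Delta]$ \cite[Ch.~XIV]{asmussen}:
\begin{equation}\label{eq:dam}
 \Prob(Y^\Delta\le x)=F_W(x)/F_W(\Delta),\qquad F_W(x)=1-\rho e^{-\eps x}=\eps\phi'(x).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:draw}]
Choose $\Delta$ with $\phi(\Delta)=y$, and let $U=\Delta-Y^\Delta$. The process $U$ moves like a drawdown capped at $\Delta$. By \eqref{eq:gen},
\begin{equation}\label{eq:mart}
 \phi(U(s))-s+\phi'(\Delta)\int_0^s\one\{U(u)=\Delta\}\,du\quad\text{is a martingale.}
\end{equation}

\emph{One unit of work.} Fix a job with $A_i\le t$, condition on $\mathcal F_{A_i}$, and fix $x<S_i$. Put $\tau=\tau_{i,x}\wedge t$ and $\sigma=\tau\wedge(A_i+v)$. By \eqref{eq:mart},
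\[
 \E[\phi(U(\sigma))-\phi(U(A_i))]\le\E[\sigma-A_i].
\]
Let $U^0$ start from zero at time $\sigma$ and follow the dynamics of $U$. Then $U^0\le U$, so $U^0$ spends no more time at $\Delta$ than $U$ does. Applying \eqref{eq:mart} to both processes gives
\[
 \E[\phi(U(\tau))-\phi(U(\sigma))]\le\E[\phi(U^0(\tau))].
\]
If $\tau>\sigma$, then $U^0(\tau)\le D_i(\tau)\wedge\Delta$. Adding the two bounds therefore yields
\begin{equation}\label{eq:unit}
 \E[\phi(U(\tau))-\phi(U(A_i))]\le\E[\kappa_i^\on(\tau)\wedge(v+y)].
\end{equation}

\emph{All units of work.} Integrate \eqref{eq:unit} over $x$ and sum over jobs. The left side becomes the expectation of
\[
 \int_0^t\phi(U(s))\one\{W(s)>0\}\,ds+W(t)\phi(U(t))-\sum_{A_i\le t}S_i\,\phi\bigl((U(A_i-)-S_i)^+\bigr),
\]
which does not depend on the schedule. The server is idle for a fraction $\eps$ of the time, and then $U=\Delta$. Dividing by $t$ and letting $t\to\infty$ thus gives $\E[f(U)]-\eps\phi(\Delta)$, where $U$ is stationary and
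\[
 f(u)=\phi(u)-\rho\,\E[S\phi((u-S)^+)].
\]

By \eqref{eq:dam}, $F_W(\Delta)\E[f(U)]=\int_{[0,\Delta]}f(\Delta-x)\,dF_W(x)$. As a function of $\Delta$, this convolution has Laplace transform
\[
 \frac{1+z}{z^2(z+\eps)}\Bigl(1-\frac\rho{(1+z)^2}\Bigr)\frac{\eps(1+z)}{z+\eps}
 =\frac1{z^2}-\frac\rho{(z+\eps)^2}.
\]
The right side is the transform of $\Delta F_W(\Delta)$. So $\E[f(U)]=\Delta$, and the limit is $\Delta-\eps\phi(\Delta)=\omega_\on(y)$.
\end{proof}

For $w\in(0,\infty]$, let $N_w=\limsup_t\cJ_t[\kappa^\off\wedge w]$ be the mean number of jobs younger than $w$. Thus $N_\infty=\rho T$.

\begin{proposition}[Young jobs]\label{prop:young}
Fix $K,a_0>0$ and let $a_0\eps^2\le\alpha\le\eps^2\ell^5$. Uniformly over schemes of type $\bullet$ and over $w\in(0,\infty]$,
\[
 \bigl(1-e^{-K}-o(1)\bigr)L_\bullet(\alpha)\le\rho R+(\alpha+K/w)N_w.
\]
\end{proposition}
\begin{proof}
Put $\tau=C_i\wedge t$. For either clock,
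\[
 \alpha\kappa_i^\bullet(\tau)\wedge K\le\alpha\kappa_i^\bullet(\tau\wedge(A_i+w))+(K/w)\bigl((\tau-A_i)\wedge w\bigr).
\]
Taking expectations, with optional stopping in the online case, we obtain
\begin{equation}\label{eq:penalty}
 \limsup_t\cJ_t[\alpha\kappa^\bullet\wedge K]\le(\alpha+K/w)N_w.
\end{equation}
The offline claim now follows from \eqref{eq:offline}.

For the online claim, let $\Xi=(\lfloor X(k\beta)\rfloor)_{k\le t/\beta}$. Its increments are integers with mean absolute value $O(\beta)$, so each has entropy $O(\ell)$. Hence $\Ent(\Xi)/t=O(\ell/\beta)=o(\eps)$. Define $\widehat\kappa$ like $\kappa^\on$, with $X(s)$ replaced by $\lfloor X(\beta\lfloor s/\beta\rfloor)\rfloor$. Then $\mu=\exp(-(\alpha\widehat\kappa\wedge K))$ is admissible in \eqref{eq:info}.

We next compare $\widehat\kappa$ with $\kappa^\on$. Since $\phi'(0)=1$ and $0\le\phi''\le1$, we have $(\phi')^2\le1+2\phi$. So $\sqrt{v+\phi}$ is $1$-Lipschitz. If $\lfloor A_i\rfloor$ is typical, the true and approximate drawdowns differ by at most $\gamma=\sqrt v/\ell$ throughout the stay of job $i$. Consequently $\widehat\kappa_i=(1+O(1/\ell))\kappa_i^\on$ throughout that stay. The other jobs contribute negligibly, because $1-\mu\le1$ and $-\log\mu\le K$.

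By \eqref{eq:mix}, Lemma~\ref{lem:draw}, and Fatou's lemma,
\[
 \liminf_t\cW_t[1-\mu]\ge(1-o(1))(1-e^{-K})e^{-\alpha v}L_\on(\alpha)-o(\eps).
\]
By \eqref{eq:penalty}, $\limsup_t\cJ_t[-\log\mu]\le(1+o(1))(\alpha+K/w)N_w+o(\eps)$. Substitute both bounds into \eqref{eq:info}. The claim follows since $\alpha v\to0$ and $L_\on(\alpha)=\Omega(\eps)$.
\end{proof}

\subsection{Why Is the SRPT Term Additive?}
With little advice, the young jobs cannot hold most of the workload. The old jobs must then hold it, and they need about as many places in the queue as SRPT does.

\begin{lemma}[Old jobs]\label{lem:old}
Every schedule has $T\ge(1-o(1))/(\eps\ell)$. If a family of offline schemes and a cutoff $w$ satisfy $wR+T=o(1/\eps)$, then $\rho T\ge N_w+(1-o(1))/(\eps\ell)$.
\end{lemma}
\begin{proof}
Let $b'=\ell+2\log\ell$. A job leaves by the end of its busy period, and a busy period started by work $x$ has mean length $x/\eps$. So the time-average work in jobs larger than $b'$ is at most
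\[
 \rho\,\E\bigl[S(\overline W+S)\one\{S>b'\}\bigr]/\eps=O(1/(\eps\ell)).
\]
The other jobs hold $(1-o(1))/\eps$ work on average, and each holds at most $b'$. This proves the first claim.

For the second, apply \eqref{eq:info} with $\mu=\exp(-(\kappa^\off\wedge w)/w)$. Since $1-\mu\ge(\kappa^\off\wedge w)/(2w)$,
\[
 \limsup_t\cW_t[\kappa^\off\wedge w]\le2(wR+T)=o(1/\eps).
\]
Thus the jobs of size at most $b'$ that are not younger than $w$ still hold $(1-o(1))/\eps$ work, in the lower limit of the time average. None of them is counted in $N_w$.
\end{proof}

\section{Bundle and Demote: The Lower Bounds Are Attained}\label{sec:bd}
We define the policy for general sizes and then tune it for exponential sizes.

\subsection{The Policy}
Fix $\eta\in(0,1/2]$, with $\beta$ and $\gamma$ as in Section~\ref{sec:tools}. Choose an integer \emph{barrier} $b\in[1,\ell]$ with $\Prob(S\ge b)\ge\eps^{1-\eta}$. For $1\le j\le b$, a \emph{class-$j$ bundle} is a group of $j$ consecutive arrivals with total size at least $b$. Put
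\[
 p_j=\Prob(S_1+\dots+S_j\ge b),\qquad n_j=\lceil\ell^2/p_j\rceil.
\]

A \emph{plan} says how much work to store in each class. It consists of nonnegative processes $z_1,\dots,z_b$, determined by the input, such that
\[
 \sum_jz_j\le W,\qquad|z_j(t)-z_j(s)|\le2\osc_{[s,t]}X.
\]
The \emph{stock} $\bar z_j$ is the long-run time average of $\E[z_j]$, and the \emph{inflow} $u_j$ is the long-run expected upward variation of $z_j$ per unit time. We require both limits to exist. The plan is \emph{online} if it is adapted to $(\mathcal F_t)$.

\emph{Bundle and Demote} (BD) keeps a high-priority and a low-priority queue. Each is served in order of original arrival time, and the first preempts the second. Jobs enter at high priority. Let $P_j$ be the total original size of the class-$j$ bundles that have been demoted and not yet promoted. In the block $[k\beta,(k+1)\beta)$, the \emph{goal} for class $j$ is $G_{j,k}=(z_j(k\beta)-\gamma)^+$. Only the adviser knows $P_j$ and $G_{j,k}$. The scheduler acts as follows.
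\begin{enumerate}
\item At the start of the block, for each $j$: while a class-$j$ bundle is demoted and the adviser confirms $P_j>G_{j,k}$, promote the latest such bundle back to high priority.
\item For $j=1,\dots,b$ in turn: while the adviser confirms $P_j<G_{j,k}$, run a \emph{round}. In a round, the scheduler observes the next $jn_j$ arrivals and splits them into $n_j$ consecutive groups of $j$. It asks for the index of the first group that is a bundle, if there is one, and demotes that group.
\end{enumerate}
Service continues during rounds, and step~2 is abandoned at the end of the block.

\begin{lemma}[BD tracks any plan]\label{lem:track}
Uniformly over plans, BD satisfies
\[
 \rho R\le\sum_j\frac{u_j}b\Bigl(\log\frac1{p_j}+O(\log\ell)\Bigr)+o(\eps),\qquad
 \rho T\le\overline W-\sum_j\Bigl(1-\frac jb\Bigr)\bar z_j+o\Bigl(\frac1{\eps\ell}\Bigr).
\]
If the plan is online, so is the scheme.
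\end{lemma}

Appendix~\ref{app:track} gives the proof. The first bound charges each bundle its self-information $\log(1/p_j)$. The second says that class $j$ stores a unit of work in at most $j/b$ jobs, whereas unbundled work takes about one job per unit.

\subsection{The Optimal Tradeoff}
Our plans cut the workload into layers. Offline, a layer consists of the work that would wait for a given time under preemptive last-come, first-served. Online, it is the difference between two finite dams. The following lemma is proved in Appendix~\ref{app:layers}.

\begin{lemma}[Layers]\label{lem:layers}
Let sizes be exponential. For each $\bullet$, there are processes $Z^y\in[0,W]$, nonincreasing in $y\in(0,\infty]$ with $Z^\infty=0$, such that $|Z^y(t)-Z^y(s)|\le\osc_{[s,t]}X$. For $y<y'$, the layer $Z^y-Z^{y'}$ has inflow $\Pi_\bullet((y,y'])$ and stock $\int_{(y,y']}x\,\Pi_\bullet(dx)$. For $\bullet=\on$, the processes are adapted.
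\end{lemma}

\begin{proposition}[Performance of BD]\label{prop:upper}
Let sizes be exponential, fix $\eta\in(0,1/2]$ and $a_0>0$, and let $\alpha\ge a_0\eps^2$. There is a scheme of type $\bullet$ with
\[
 \rho R\le L_\bullet(\alpha)-\alpha L_\bullet'(\alpha)+o(L_\bullet(\alpha)),\qquad
 \rho T\le(1+o(1))\Bigl(L_\bullet'(\alpha)+\frac1{(1-\eta)\eps\ell}\Bigr).
\]
\end{proposition}
\begin{proof}
We drop the subscript $\bullet$. Let $b=\lfloor(1-\eta)\ell\rfloor$ and $y_0=1/(\alpha\sqrt b)$. Assign each $y>y_0$ to the class $j(y)=\lfloor be^{-\alpha y}\rfloor+1$. Each class receives a possibly empty interval of values of $y$. Let $z_j$ be the corresponding layer from Lemma~\ref{lem:layers}, and run BD with this plan.

We have $\overline W=\int y\,\Pi(dy)$ and $L'(\alpha)=\int ye^{-\alpha y}\,\Pi(dy)$. Lemma~\ref{lem:track} gives
\[
 \rho T\le\int_{y\le y_0}y\,\Pi(dy)+\int_{y>y_0}\Bigl(e^{-\alpha y}+\frac1b\Bigr)y\,\Pi(dy)+o\Bigl(\frac1{\eps\ell}\Bigr)
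 \le e^{\alpha y_0}L'(\alpha)+\frac{1+o(1)}{\eps b}.
\]
Since $\alpha y_0\to0$, this is the response-time bound.

For the rate, $p_j\ge e^{-b}b^{j-1}/(j-1)!$. Stirling's formula gives $\log(1/p_j)\le b\chi(j/b)+O(\log b)$, where $\chi(x)=1-x+x\log x$ is decreasing on $(0,1]$. As $j(y)/b\ge e^{-\alpha y}$,
\[
 \rho R\le\int\chi(e^{-\alpha y})\,\Pi(dy)+O\Bigl(\frac{\log\ell}b\Bigr)\Pi((y_0,\infty))+o(\eps).
\]
The integral equals $L(\alpha)-\alpha L'(\alpha)$. The other terms are $o(L(\alpha))$, because $L(\alpha)=\Omega(\eps)$ and
\[
 \Pi((y_0,\infty))\le\frac{L(\alpha)}{1-e^{-\alpha y_0}}=O(\sqrt b\,L(\alpha)).\qedhere
\]
\end{proof}

\begin{theorem}[Exact heavy-traffic tradeoff]\label{thm:main}
Let sizes be exponential and $\bullet\in\{\on,\off\}$. For any budgets $R_\rho\ge0$, as $\rho\uparrow1$,
\[
 T_\bullet(\rho,R_\rho)\sim\frac1{\eps\ell}+\frac1\eps\Psi_\bullet\Bigl(\frac{R_\rho}\eps\Bigr).
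\]
In particular, for fixed $\delta>0$, the infimum of the rates at which $T\le(1+\delta)\SRPT$ is attainable is asymptotic to $\pi\eps\ell/(8\delta)$ online and to $\eps\ell/(4\delta)$ offline.
\end{theorem}
\begin{proof}
We drop the subscript $\bullet$ on $L$, $g$, $c$, and $\Psi$, and use Lemma~\ref{lem:transform} throughout. By passing to subsequences, assume that $R_\rho/\eps\to r\in[0,\infty]$.

\emph{Case 1: $r<\infty$.} We must show that $\eps T_\bullet\to\Psi(r)$. Apply Proposition~\ref{prop:young} with $\alpha=\eps^2a$ and $w=\infty$, and then let $K\to\infty$. This gives $\liminf\eps T_\bullet\ge(g(a)-r)/a$ for every $a>0$, which is the lower bound.

If $r=0$, first-come, first-served attains it. Otherwise, fix $r'\in(0,r)$ and choose $a$ with $r'=g(a)-ag'(a)$. Proposition~\ref{prop:upper} with $\alpha=\eps^2a$ gives rate at most $(r'+o(1))\eps$, which is eventually within budget. It also gives $\eps T\le g'(a)+o(1)=\Psi(r')+o(1)$. Let $r'\uparrow r$.

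\emph{Case 2: $r=\infty$ and $R_\rho\le\eps\ell^2$.} We must show that $T_\bullet\sim1/(\eps\ell)+c/R_\rho$. Proposition~\ref{prop:upper} with $\alpha=(1-\eta)^2R_\rho^2/c$ gives rate at most $(1-\eta+o(1))R_\rho$ and
\[
 T\le\frac{1+o(1)}{1-\eta}\Bigl(\frac c{R_\rho}+\frac1{\eps\ell}\Bigr).
\]
Letting $\eta\downarrow0$ proves the upper bound.

For the lower bound we may therefore consider only schemes with $T=o(1/\eps)$. Take $\alpha=R_\rho^2/c$ and $w=R_\rho^{-3/2}\eps^{-1/2}$. Then $L(\alpha)\sim2R_\rho$, $\alpha w\to\infty$, and $wR_\rho=o(1/\eps)$. Proposition~\ref{prop:young} gives $N_w\ge(1-2e^{-K}-o(1))c/R_\rho$, and Lemma~\ref{lem:old} adds $(1-o(1))/(\eps\ell)$. Let $K\to\infty$.

\emph{Case 3: $R_\rho>\eps\ell^2$.} We must show that $T_\bullet\sim1/(\eps\ell)$. Lemma~\ref{lem:old} gives the lower bound, and Case~2 with budget $\eps\ell^2$ gives the upper bound.

The same two bounds and the optimality of SRPT recover $\SRPT\sim1/(\eps\ell)$. So for fixed $k>0$, the budget $k\eps\ell$ gives $T_\bullet/\SRPT\to1+c/k$. This implies the last statement.
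\end{proof}

\section{Extension to Increasing Hazard Rates}\label{sec:ihr}
For lighter tails, very large jobs are more expensive to find. Let $\Lambda(\theta)=\log\E[e^{\theta S}]$. Since $h$ is nondecreasing, $\Lambda$ maps $[0,h(\infty))$ increasingly onto $[0,\infty)$.

\begin{proposition}[General lower bound]\label{prop:ihr}
For a continuous nondecreasing hazard rate, any load, and any $\alpha>0$, every offline scheme satisfies
\[
 \rho(R+\alpha T)\ge\int_0^{h(\infty)}\omega_\off'\bigl(\Lambda(\theta)/\alpha\bigr)\,d\theta.
\]
\end{proposition}

The proof, in Appendix~\ref{app:ihr}, lets the gambler bet on an exponential tilt of the size distribution. We combine it with BD for the Weibull family. There, \cite{lwz} gives $\SRPT=\Theta(1/(\eps\ell^{1/\nu}))$.

\begin{theorem}[A transition at the Gaussian tail]\label{thm:weibull}
Let $S$ be Weibull with mean one and fixed shape $\nu\ge1$, and put
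\[
 R^*=\eps\cdot\begin{cases}\ell^{1/\nu},&1\le\nu<2,\\ \ell^{1/2}(\log\ell)^2,&\nu=2,\\ \ell^{1-1/\nu},&\nu>2.\end{cases}
\]
Every family of offline schemes with $T=O(\SRPT)$ has $R=\Omega(R^*)$. Some family of online schemes has $T=O(\SRPT)$ and $R=O(R^*)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} covers $\nu=1$. Let $\nu>1$, $\nu'=\nu/(\nu-1)$, and $x=\ell^{1/\nu}$.

\emph{Lower bound.} Young's inequality gives $\Lambda(\theta)\le C\theta^{\nu'}$ for $\theta\ge1$. By \eqref{eq:spitzer} and the central limit theorem, $\omega_\off'(y)=\Omega(y^{-1/2})$ uniformly over large $y\le\eps^{-2}$. Suppose that $T\le C_1/(\eps x)$. Proposition~\ref{prop:ihr} with $\alpha=\eps^2a\to0$ and $a\to\infty$ gives, for some $c_1>0$,
\[
 \frac R\eps\ge c_1\sqrt a\int_1^{(a/C)^{1/\nu'}}\theta^{-\nu'/2}\,d\theta-\frac{C_1a}x.
\]
For $\nu<2$, $\nu=2$, and $\nu>2$, the first term has order $\sqrt a$, $\sqrt a\log a$, and $a^{1/\nu'}$, respectively. In these three cases choose $a=\zeta x^2$, $a=\zeta x^2\log^2x$, and $a=\zeta x^\nu$. The second term is then $O(\zeta R^*/\eps)$, while the first is $\Omega(\sqrt\zeta R^*/\eps)$ or $\Omega(\zeta^{1/\nu'}R^*/\eps)$. A small constant $\zeta$ gives $R=\Omega(R^*)$.

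\emph{Upper bound.} Take $\eta=1/2$, and let $b=2^n$ be the largest power of two with $\Prob(S\ge b)\ge\eps^{1/2}$. Then $b=\Theta(x)$. For $1\le k\le n$, put
\[
 m_k=2^k,\qquad\Gamma=\sum_{k=1}^nm_k^{\nu/2-1},\qquad\Delta_k=\frac{m_k^{\nu/2}}{\eps b\Gamma}.
\]
For the class $j=b/m_k$, let $z_j=Y^{\Delta_{k+1}}-Y^{\Delta_k}$, where $Y^{\Delta_{n+1}}$ means $W$. The other classes are empty. By Lemma~\ref{lem:dams}, this is an online plan with $u_j=O(1/\Delta_k)$. Moreover, $p_j\ge\Prob(S\ge m_k)^j$, so $\log(1/p_j)=O(bm_k^{\nu-1})$. Lemma~\ref{lem:track} gives
\[
 T=O\Bigl(\sum_k\frac{\Delta_k}{m_k}+\frac1{\eps b}\Bigr)=O\Bigl(\frac1{\eps b}\Bigr),\qquad
 R=O\Bigl(\sum_k\frac{m_k^{\nu-1}}{\Delta_k}\Bigr)+o(\eps)=O(\eps b\Gamma^2).
\]
In the three cases, $\Gamma$ has order $1$, $\log b$, and $b^{\nu/2-1}$. Hence $R=O(R^*)$.
\end{proof}

The sum $\Gamma$ explains the transition. For $\nu<2$, most of the advice is spent on moderately large jobs that absorb short fluctuations of the workload. For $\nu>2$, most is spent on the largest jobs. At $\nu=2$, all scales contribute equally.

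\section{Concluding Remarks}
For exponential sizes, we have determined the heavy-traffic value of advice at every rate, with and without knowledge of the future. Three questions remain.

First, our sharp constants are for exponential sizes only, and we prove nothing for decreasing hazard rates or lognormal sizes. For those distributions attained service is itself informative, and the delay triggers of \cite{spd} may need to be combined with bundles.

Second, our answers are error-free and take no server time. A noisy or costly pooled question requires a model of how its error and cost grow with the size of the pool.

Finally, BD is an asymptotic construction whose error terms vanish slowly. Theorem~\ref{thm:all} applies at moderate loads, but we do not know how closely it can be approached there.

\appendix

\section{Proofs of the Workload Lemmas}

\subsection{Transforms and Typical Times (Lemmas~\ref{lem:transform} and~\ref{lem:typical})}\label{app:tools}
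\begin{proof}[Proof of Lemma~\ref{lem:transform}]
\emph{Part 1.} Let $E$ be an independent exponential time of rate $\alpha$, so that $L_\off(\alpha)=\alpha\E[W(E)]$. The process $e^{-\xi X(t)-\alpha t}$ is a martingale, and $X$ has no downward jumps. Stopping at first passage times shows that $-\inf_{s\le E}X(s)$ is exponential with rate $\xi$. Since $\E[X(E)]=-\eps/\alpha$,
\[
 L_\off(\alpha)=\alpha/\xi-\eps=\rho\xi/(1+\xi).
\]

\emph{Parts 2 and 3.} Let $\alpha=\eps^2a$ with $a=O(\ell^5)$. The equation for $\xi$ reads $\xi=\eps g_\off(a(1+\xi))$, and $\xi\to0$. For the online curve, integration by parts and the substitution $x=e^{-\eps u}$ give
\[
 L_\on(\alpha)=\alpha\rho\int_0^\infty e^{-\alpha\phi(u)-\eps u}\,du=\rho\eps a\int_0^1\bigl(xe^{\rho(1-x)}\bigr)^a\,dx.
\]
As $\eps a\to0$, in both cases $L_\bullet(\alpha)\sim\eps g_\bullet(a)$. Also $g_\bullet(a)\sim2\sqrt{c_\bullet a}$ as $a\to\infty$. For $g_\on$ this follows from Laplace's method, since $\log x+1-x\sim-(1-x)^2/2$ at $x=1$.

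It follows that the concave functions $s\mapsto L_\bullet(s\alpha)/L_\bullet(\alpha)$ converge pointwise to $g_\bullet(sa)/g_\bullet(a)$ in Part~2, and to $\sqrt s$ in Part~3. The limits are differentiable, so the derivatives at $s=1$ converge as well.

\emph{Part 4.} The formula for $\Psi_\on$ is its definition. For $\Psi_\off$, substitute $a=u+u^2$ and maximize $(u-r)/(u+u^2)$ over $u>0$.

Each $g_\bullet$ is smooth and, as a limit of concave functions, concave. It satisfies $g_\bullet(a)/a\uparrow1$ as $a\downarrow0$, so $\Psi_\bullet(0)=1$. A finite supremum of affine functions on $[0,\infty)$ is continuous. Positivity and $\Psi_\bullet(r)\sim c_\bullet/r$ follow from $g_\bullet(a)\sim2\sqrt{c_\bullet a}$. Concavity also gives $ag_\bullet'(a)\sim\sqrt{c_\bullet a}$, so $g_\bullet(a)-ag_\bullet'(a)$ takes every positive value. When it equals $r$, the tangent to $g_\bullet$ at $a$ has intercept $r$, and hence $\Psi_\bullet(r)=g_\bullet'(a)$.
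\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Both the arrival count and the arriving work are compound Poisson processes with exponential moments. By the maximal Chernoff bound, either one deviates from its mean by $x$ within time $s$ with probability at most $2\exp(-\Omega(\min\{x^2/s,x\}))$. We also use $\Prob(S>x)\le2e^{-\Omega(x)}$ and Kingman's bound $\Prob(W(s)>x)\le e^{-\Omega(\eps x)}$. We apply these at the $O(\eps^{-3})$ integer times in the window and take a union bound.

Condition (a) follows because $\eps\beta\gg\ell^2$. Condition (b) follows because $\eps\beta=o(\gamma)$ and $\gamma^2/\beta=\ell^2$. If (a) holds and (c) fails, then $X$ falls by at most $\beta=o(\eps^{-2})$ over an interval of length about $\eps^{-3}$. Its mean fall there is about $\eps^{-2}$, so this has probability $e^{-\Omega(1/\eps)}$.

Finally, $N(t)$ is at most the number of arrivals so far in the current busy period. That period has lasted longer than $x$ with probability at most $\Prob(\sup_{s\ge x}X(s)\ge0)\le e^{-\Omega(\eps^2x)}$, which gives the moment bound.
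\end{proof}

\subsection{Layers (Lemma~\ref{lem:layers})}\label{app:layers}
We first record the properties of finite dams that hold for general sizes.

\begin{lemma}[Nested dams]\label{lem:dams}
Let $\Delta<\Delta'\le\infty$, with $Y^\infty=W$. Let $O_\Delta=\rho\E[(Y^\Delta+S-\Delta)^+]$ be the stationary overflow rate, with $O_\infty=0$. Then $Y^{\Delta'}-Y^\Delta$ is nonnegative and has inflow $O_\Delta-O_{\Delta'}$. Moreover, $O_\Delta\le\E[S^2]/(2\Delta)$, and $Z=W-Y^\Delta$ satisfies $|Z(t)-Z(s)|\le\osc_{[s,t]}X$.
\end{lemma}
\begin{proof}
The dynamics show that both $Y^\Delta$ and $\Delta-Y^\Delta$ are nondecreasing in $\Delta$. So $Y^{\Delta'}-Y^\Delta$ cannot rise between arrivals. At an arrival it rises by the difference of the two overflows, which is nonnegative. This gives the inflow. Balancing the drift of $(Y^\Delta)^2$ in stationarity gives
\[
 2\E[Y^\Delta]\le2\rho\E[Y^\Delta]+\rho\E[S^2]-2\Delta O_\Delta,
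\]
and hence the bound on $O_\Delta$.

Finally, $W-\Delta\le Z\le W$. The process $Z$ equals $W-\Delta$ after any rise, and equals $W$ while it falls. Suppose $Z(t)>Z(s)$, and let $u$ be the time of the last rise in $(s,t]$. Then $Z(t)-Z(s)\le W(u)-W(s)$. The case $Z(t)<Z(s)$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
\emph{Online.} For $y=\phi(\Delta)$, let $Z^y=W-Y^\Delta$. By \eqref{eq:dam},
\[
 O_\Delta=\rho-\Prob(Y^\Delta>0)=\frac1{\phi'(\Delta)}-\eps=\omega_\on'(y),\qquad
 \E[Y^\Delta]=\Delta-\frac{\phi(\Delta)}{\phi'(\Delta)}=\omega_\on(y)-y\omega_\on'(y).
\]
These equal $\Pi_\on((y,\infty))$ and $\int_{(0,y]}x\,\Pi_\on(dx)$, respectively. Lemma~\ref{lem:dams} gives the claims.

\emph{Offline.} View the workload as the stack of the preemptive last-come, first-served policy. The unit of work at height $x<W(t)$ stays for exactly the excursion of $W$ above $x$ that contains $t$. Let $Z^y(t)$ be the amount of work present at $t$ whose total stay exceeds $y$. This work forms the bottom of the stack. Any unit below both $Z^y(s)$ and $\inf_{[s,t]}W$ is also present at $t$, and likewise with $s$ and $t$ exchanged. Hence $|Z^y(t)-Z^y(s)|\le\osc_{[s,t]}W$.

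Let $\Pi(dx)$ be the long-run arrival rate of work with stay in $dx$, which exists because busy cycles are i.i.d. Each layer then has the stated inflow with respect to $\Pi$, and Little's law gives the stated stock. Under this policy, the work younger than $y$ at time $s\ge y$ is exactly $W(s)-\inf_{[s-y,s]}W=X(s)-\inf_{[s-y,s]}X$. So Little's law also gives $\int(x\wedge y)\,\Pi(dx)=\omega_\off(y)$ for every $y$. Hence $\Pi=\Pi_\off$.
\end{proof}

\section{Analysis of Bundle and Demote (Lemma~\ref{lem:track})}\label{app:track}
\begin{proof}[Proof of Lemma~\ref{lem:track}]
Every question concerns past arrivals and the current goals, so an online plan gives an online scheme. We add one condition to the definition of a typical time:
\begin{itemize}
\item[(d)] For each $j$, every run of $jn_j$ consecutive arrivals in the window has a bundle among its $n_j$ groups.
\end{itemize}
A given run fails with probability $(1-p_j)^{n_j}\le e^{-\ell^2}$, so Lemma~\ref{lem:typical} still holds.

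Fix a typical time $t$. Choose an idle instant in $[t-2\beta-\eps^{-3},t-2\beta]$, or choose time zero if this interval starts before zero. At the start of the block containing that instant, $W\le\gamma/10$. So all goals in this block are zero and no bundle remains demoted. We argue by induction from this block to the one containing $t$. In these blocks, each new bundle has size between $b$ and $\ell^3$, and $|G_{j,k}-G_{j,k-1}|\le\gamma/5$.

\paragraph{The goals are met.}
Suppose that block $k-1$ ends with $G_{j,k-1}\le P_j\le G_{j,k-1}+\ell^3$. After step~1 of block $k$,
\[
 \min\{G_{j,k-1},\,G_{j,k}-\ell^3\}\le P_j\le G_{j,k}.
\]
By (d), every completed round finds a bundle. So class $j$ needs at most
\begin{equation}\label{eq:rounds}
 \bigl((G_{j,k}-G_{j,k-1})^++2\ell^3\bigr)/b
\end{equation}
rounds, and all classes together need at most $\gamma$ rounds. A round uses at most $2\ell^3\eps^{\eta-1}$ arrivals, because $p_j\ge p_1\ge\eps^{1-\eta}$. Step~2 therefore needs at most $2\ell^4\eps^{\eta/2}\beta=o(\beta)$ arrivals, and by (b) it finishes within the block. This completes the induction. It also shows that $P_j=z_j(t)+O(\gamma)$ at time $t$, and that the work demoted or promoted in one block is $O(\ell\gamma)$.

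\paragraph{Demoted jobs are unserved.}
A block in which all goals vanish has no demoted jobs. In any other block, $\sum_jP_j\le W(k\beta)-\gamma+\ell^4$ from step~1 on. So the high-priority queue holds at least $\gamma/2$ work throughout the block, and the low-priority queue is not served. The jobs of one round have total size at most $2\ell^5\eps^{\eta-1}=o(\gamma)$. Thus an older high-priority job is present throughout the round, and none of the round's jobs is served before it ends. Consequently, the high-priority work at time $t$ is exactly $V=W(t)-\sum_jP_j$.

\paragraph{Counting jobs.}
At time $t$, there are at most $\sum_j(j/b)P_j$ demoted jobs.

A job that keeps high priority from time $s$ on is delayed only by earlier arrivals, so it leaves by time $s+W(s)\le s+\beta$. Hence every promoted job still present was promoted in the current block. A bundle has no more jobs than units of work, so there are $O(\ell\gamma)$ such jobs.

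Among the jobs present that have never been demoted, the oldest arrived at some time $s\ge t-\beta$. All later such arrivals are still unserved. So the work that arrived in $(s,t]$ is at most $V$ plus the work demoted in the last two blocks, which is $V+O(\ell\gamma)$. By (b), the number of these arrivals is also at most $V+O(\ell\gamma)$.

Adding the three counts gives
\[
 N(t)\le W(t)-\sum_j(1-j/b)\,z_j(t)+O(\ell\gamma).
\]
Now $\ell\gamma=o(1/(\eps\ell))$, and atypical times contribute negligibly. Averaging over $t$ proves the response-time bound.

\paragraph{Counting bits.}
Charge each round for the confirmation that starts it, for the index, and for the later promotion of its bundle. This is at most $\lceil\log_2(n_j+1)\rceil+2$ bits, or $\log(1/p_j)+O(\log\ell)$ nats. Each block uses at most $2b$ further bits.

In a block with a typical starting time, the rounds of class $j$ are bounded by \eqref{eq:rounds}. The sum of $(G_{j,k}-G_{j,k-1})^+$ over blocks is at most the upward variation of $z_j$, which gives the main term. The remaining charges are $O(\ell^4)$ per block, or $O(\ell^4/\beta)=o(\eps)$ per unit time. In any other block, the number of rounds is at most one more than the number of arrivals, so those blocks contribute negligibly.
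\end{proof}

\section{Increasing Hazard Rates (Proposition~\ref{prop:ihr})}\label{app:ihr}
\begin{proof}[Proof of Proposition~\ref{prop:ihr}]
For $0\le\theta<h(\infty)$, put $\Lambda_x(\theta)=\log\E[e^{\theta(S-x)}\mid S>x]\ge0$. We first show that
\begin{equation}\label{eq:tilt}
 \partial_\theta\Lambda_x(\theta)\le\Lambda'(\theta).
\end{equation}
Let $V$ be independent of $S$, with the law of $S-x$ given $S>x$. The function $m(u)=\E[(S-u)e^{\theta(S-u)}\mid S>u]$ is nonincreasing, because $h$ is nondecreasing. Conditioning on $\min\{S,V\}=u$ gives
\[
 \E\bigl[(S-V)e^{\theta(S+V)}\bigr]=\int_0^\infty e^{2\theta u}\,\Prob(S>u)\,\Prob(V>u)\bigl[h(x+u)m(u)-h(u)m(x+u)\bigr]du\ge0.
\]
This inequality is equivalent to \eqref{eq:tilt}.

Fix $y_1<\infty$ and let $\vartheta(y)=\Lambda^{-1}(\alpha(y\wedge y_1))$. This function is bounded, nondecreasing, concave, and Lipschitz. In Lemma~\ref{lem:info}, take
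\[
 \mu_i(s)=\exp\bigl(-\Lambda_{x_i(s)}(\vartheta(s-A_i))\bigr)\in[e^{-\alpha y_1},1].
\]
Differentiating the definition of $\Lambda_x$ gives $(1-e^{-\Lambda_x(\theta)})h(x)=\theta+\partial_x\Lambda_x(\theta)$. Integrate this along the path $(x_i(s),\vartheta(s-A_i))$ up to $\tau=C_i\wedge t$. The chain rule and \eqref{eq:tilt} yield
\[
 \int_0^t(1-\mu_i)h(x_i)\,dx_i\ge\int_0^t\vartheta(s-A_i)\,dx_i(s)-\log\mu_i(\tau)-\Lambda(\vartheta(\tau-A_i)).
\]
For a completed job, the term $-\log\mu_i(\tau)$ cancels the completion term in Lemma~\ref{lem:info}. For other jobs it is nonnegative and may be dropped. Since $\Lambda(\vartheta(y))\le\alpha y$, we obtain
\[
 \cW_t[\vartheta(\kappa^\off)]\le\rho R+\alpha\rho T+o_t(1).
\]

The function $\vartheta$ is a positive mixture of the functions $y\mapsto y\wedge y'$. By Lemma~\ref{lem:wall} and Fatou's lemma, the left side has lower limit at least
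\[
 \int_0^{y_1}\vartheta'(y)\,\omega_\off'(y)\,dy=\int_0^{\vartheta(y_1)}\omega_\off'(\Lambda(\theta)/\alpha)\,d\theta.
\]
Letting $y_1\to\infty$ completes the proof.
\end{proof}

\end{document}
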